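# One Canonical System for Two Logics of Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deuser and Naumov proved that, over a finite set of views, Armstrong's axioms are sound and complete for navigability with perfect recall in nondeterministic transition systems. They also showed that replacing Transitivity by Monotonicity gives a sound and complete system for memoryless navigability. This paper gives a short, self-contained proof of both results. The two completeness theorems are obtained from the same canonical construction, which has two states per view, and from one observation about the step at which a path first enters its goal.

## Introduction

An agent who moves through a maze may be unable to tell some of its places apart. Where she can be sure to arrive then depends on what she remembers.

Consider a maze $T_0$ with three lit rooms $a,b,c$ and three dark corridors $a',b',c'$. The agent recognizes every room, but all corridors look alike to her. She has two instructions, $0$ and $1$, which act as follows:

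$$
a\xrightarrow{\;0,1\;}a'\xrightarrow{\;0\;}b\xrightarrow{\;0,1\;}b'\xrightarrow{\;1\;}c\xrightarrow{\;0,1\;}c'.
$$

An instruction for which no arrow is shown leaves her where she is.

**Perfect Recall.** The agent can get from $a$ to $b$ by always using $0$, and from $b$ to $c$ by always using $1$. With perfect recall she can also get from $a$ to $c$, because the last room she saw tells her which corridor she is in. Without memory she must use the same instruction in all corridors, so she gets stuck in $a'$ or in $b'$.

**Universal Properties of Navigability.** Let $A\rhd B$ mean that some strategy is certain to lead from set $A$ to set $B$. Deuser and Naumov (2018) determined which properties of this relation hold in every transition system. For recall strategies, they are the consequences of Reflexivity, Augmentation, and Transitivity, the axioms of functional dependency (Armstrong 1974). For memoryless strategies, Transitivity fails, as $T_0$ shows, and Monotonicity takes its place.

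Their two completeness proofs are independent of each other. The first builds, for each strategy and goal, an increasing chain of sets by quantifying over histories. It derives navigability along the chain one view at a time and then analyzes the limit of the chain. The second uses a different system, with a sink and a "wormhole" state for each pair of sets of views. It divides the states into five groups and establishes three constraints on a successful strategy.

The proof below uses rooms and corridors for both theorems. Each view is a room with its own corridor, which is entered regardless of the instruction. Thus only the choices made in corridors matter. Follow a path that avoids the goal $G$ whenever it can. The instruction that finally forces it into $G$ yields a formula $(A\cup G)\rhd G$. With recall, we enlarge the goal to $A\cup G$ and apply induction. Without recall, the same instruction is used in every corridor, so $A\cup G$ already contains all starting points.

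The two original completeness proofs take eighteen lemmas, and this one takes four. It also reduces the number of states in the memoryless countermodel from $4^{n}+n+1$ to $2n$, where $n$ is the number of views.

**Literature Review.** The language, the semantics, the axioms, and the soundness and completeness results are due to Deuser and Naumov (2018). The soundness argument below is theirs in condensed form. So is the idea of limiting a memoryless agent by means of indistinguishable intermediate states. Their intermediate states are indexed by pairs of sets, whereas ours are indexed by single views.

Canonical instructions that are pairs of a precondition and a goal appear in that paper, and earlier in the logic of knowing how of Wang (2015). Li and Wang (2017) use two-step plans through intermediate states marked with their origin. Keeping a path outside a target is the standard trap argument for games on graphs (see Zielonka 1998), and a form of it occurs in the original proof for recall strategies. Enlarging a set by one dependency at a time is familiar from the attribute closure algorithm for databases (Beeri and Bernstein 1979).

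Among subsequent works, Deuser and Naumov (2017) axiomatize a ternary relation of restricted memoryless navigability, and Areces et al. (2026) obtain polynomial-size models for Wang's logic of linear plans. No result of the works cited here is assumed in our proofs.

**Paper Outline.** The next section recalls the definitions. The section after it treats recall strategies and introduces the canonical system. The last technical section reuses that system for memoryless strategies.

## Syntax and Semantics

Fix a finite set $V$ of *views*. We assume that $V$ is nonempty, since otherwise there are no formulae.

**Definition 1.** The language $\Phi$ is generated by the connectives $\neg$ and $\to$ from the atomic formulae $A\rhd B$, where $A$ and $B$ are nonempty subsets of $V$.

**Definition 2.** A *transition system* $(S,\sim,*,I,\{\Delta_i\}_{i\in I})$ consists of

1. a set $S$ of states,
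2. an equivalence relation $\sim$ on $S$, with $[w]$ denoting the class of $w$,
3. a class $v^*\in S/{\sim}$ for each view $v\in V$,
4. a nonempty set $I$ of instructions,
5. a nonempty set $\Delta_i(w)\subseteq S$ of successors for each $i\in I$ and $w\in S$.

For $A\subseteq V$, put $A^*=\{a^*\mid a\in A\}$.

**Definition 3.** A *history* is a sequence $w_0,i_1,w_1,\dots,i_n,w_n$ of states and instructions, with $n\ge0$, such that $w_k\in\Delta_{i_k}(w_{k-1})$ for $1\le k\le n$. Two histories are *indistinguishable* if they have the same sequence of instructions and their corresponding states are related by $\sim$.

**Definition 4.** A *recall strategy* is a function $s$ from histories to instructions that takes equal values on indistinguishable histories. It is *memoryless* if $s(h)$ depends only on the class of the last state of $h$.

A memoryless strategy is thus the same as a function from $S/{\sim}$ to $I$. Treating it as a special recall strategy lets us state the remaining definitions once.

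**Definition 5.** A *path under $s$* is an infinite sequence $w_0,i_1,w_1,\dots$ such that, for every $k\ge1$,

$$
i_k=s(w_0,i_1,\dots,w_{k-1})\qquad\text{and}\qquad w_k\in\Delta_{i_k}(w_{k-1}).
$$

The path *starts in* $A\subseteq V$ if $[w_0]\in A^*$. It *visits* $B\subseteq V$ if $[w_k]\in B^*$ for some $k\ge0$.

**Definition 6.** Strategy $s$ *navigates from $A$ to $B$* if every path under $s$ that starts in $A$ visits $B$.

In both semantics below, $\neg$ and $\to$ have their classical meaning.

## Navigation with Recall Strategies

**Definition 7.** In this section, $T\vDash A\rhd B$ means that some recall strategy of $T$ navigates from $A$ to $B$.

### Axioms

Here $\vdash\varphi$ means that $\varphi$ is derivable by Modus Ponens from propositional tautologies and Armstrong's axioms:

1. Reflexivity: $A\rhd B$, for $A\subseteq B$.
2. Augmentation: $A\rhd B\to(A\cup C)\rhd(B\cup C)$.
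3. Transitivity: $A\rhd B\to(B\rhd C\to A\rhd C)$.

### Soundness

**Theorem 1.** *Under the recall semantics, every formula derivable from Armstrong's axioms holds in every transition system.*

*Proof.* It suffices to check the three axioms.

*Reflexivity.* A constant strategy exists because $I\ne\varnothing$. If $A\subseteq B$, then every path that starts in $A$ visits $B$ at its initial state.

*Augmentation.* A strategy that navigates from $A$ to $B$ also navigates from $A\cup C$ to $B\cup C$, since a path that starts in $C$ visits $C$.

*Transitivity.* Let $s_1$ navigate from $A$ to $B$, and let $s_2$ navigate from $B$ to $C$. For a history $h=w_0,i_1,\dots,w_n$, put

$$
s(h)=\begin{cases}
s_2(w_m,i_{m+1},\dots,w_n), & \text{if $m$ is the least index with }[w_m]\in B^*,\\
s_1(h), & \text{if there is no such index.}
\end{cases}
$$

Indistinguishable histories fall under the same case. In the first case they have the same $m$ and indistinguishable suffixes. Hence $s$ is a recall strategy.

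Take a path under $s$ that starts in $A$. If it never visited $B$, it would be a path under $s_1$, contrary to the choice of $s_1$. Its suffix from the first visit to $B$ is a path under $s_2$ that starts in $B$, and this suffix visits $C$. So $s$ navigates from $A$ to $C$. $\boxtimes$

### Completeness

The following construction and the first two lemmas apply to any set $X\subseteq\Phi$ that contains $V\rhd V$. They use no axioms, so they serve both logical systems.

**Definition 8.** The *canonical system* $T(X)$ is given as follows.

1. The states are the *rooms* $v\in V$ and the *corridors* $v'\in V'$, where $V'$ is a disjoint copy of $V$.
2. The classes of $\sim$ are the set $V'$ and the singletons $v^*=\{v\}$ for $v\in V$.
3. The instructions are the pairs $(A,B)$ such that $A\rhd B\in X$.
4. For each $v\in V$,

$$
\Delta_{(A,B)}(v)=\{v'\},\qquad
\Delta_{(A,B)}(v')=\begin{cases}B,&\text{if }v\in A,\\ \{v'\},&\text{otherwise.}\end{cases}
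$$

This is a transition system, because $(V,V)$ is an instruction and each set $B$ is nonempty by Definition 1. A path in it starts in $A$ exactly when its first state belongs to $A$, and visits $B$ exactly when one of its states belongs to $B$.

**Lemma 1.** *If $A\rhd B\in X$, then some memoryless strategy of $T(X)$ navigates from $A$ to $B$.*

*Proof.* Always use instruction $(A,B)$. The first three states of any path from a room $a\in A$ are $a,a',b$ for some $b\in B$. $\boxtimes$

**Lemma 2.** *Suppose that a recall strategy $s$ of $T(X)$ navigates from $E$ to $G$, where $E\not\subseteq G$. Then $s$ assigns to some history ending in a corridor an instruction $(A,B)$ with $A\not\subseteq G$ and $B\subseteq G$.*

*Proof.* Build a path under $s$ from a room in $E\setminus G$, choosing a successor outside $G$ whenever there is one. By assumption, the path enters $G$. Consider the first step at which it does so.

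Since this step ends in a room, it leaves some corridor $v'$ under an instruction $(A,B)$ with $v\in A$. The set of available successors is $B$, and none of them lies outside $G$. Hence $B\subseteq G$.

The path began in a room, and the only entrance to corridor $v'$ is from room $v$. Thus $v$ occurs on the path before its first entry into $G$. Hence $v\in A\setminus G$. $\boxtimes$

Recall that a maximal consistent set contains all axioms and is closed under Modus Ponens. In particular, it contains $V\rhd V$.

**Lemma 3.** *Let $X$ be maximal consistent with respect to Armstrong's axioms. If a recall strategy $s$ of $T(X)$ navigates from $E$ to $G$, where $E,G\subseteq V$ are nonempty, then $E\rhd G\in X$.*

*Proof.* Use induction on $|V\setminus G|$. If $E\subseteq G$, then Reflexivity applies. This covers the base case $G=V$.

Otherwise, Lemma 2 gives $A\rhd B\in X$ with $A\not\subseteq G$ and $B\subseteq G$. Since $B\cup G=G$, Augmentation yields $(A\cup G)\rhd G\in X$. Strategy $s$ also navigates from $E$ to $A\cup G$, which is strictly larger than $G$. So $E\rhd(A\cup G)\in X$ by the induction hypothesis. Transitivity gives $E\rhd G\in X$. $\boxtimes$

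**Theorem 2.** *If $\varphi$ holds in every transition system under the recall semantics, then $\varphi$ is derivable from Armstrong's axioms.*

*Proof.* If $\nvdash\varphi$, extend $\{\neg\varphi\}$ to a maximal consistent set $X$. By Lemmas 1 and 3, the equivalence

$$
T(X)\vDash\psi\quad\Longleftrightarrow\quad\psi\in X
$$

holds for atomic formulae $\psi$. It extends to all formulae by induction, because membership in a maximal consistent set obeys the truth tables of $\neg$ and $\to$. Therefore $T(X)\nvDash\varphi$. $\boxtimes$

*Remark.* The original proof shows that systems with perfect information suffice for Theorem 2. The same follows here. Lemmas 1–3 never use the indistinguishability of corridors, so they hold unchanged if $\sim$ is replaced by equality in Definition 8.

## Navigation with Memoryless Strategies

**Definition 9.** In this section, $T\vDash A\rhd B$ means that some memoryless strategy of $T$ navigates from $A$ to $B$.

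### Axioms

The *memoryless system* has propositional tautologies, Modus Ponens, Reflexivity, Augmentation, and the following axiom in place of Transitivity:

3. Monotonicity: $C\rhd B\to A\rhd B$, for $A\subseteq C$.

### Soundness

**Theorem 3.** *Under the memoryless semantics, every formula derivable in the memoryless system holds in every transition system.*

*Proof.* In the proof of Theorem 1, Reflexivity used a constant strategy and Augmentation kept the given strategy. Both arguments therefore apply to memoryless strategies. Monotonicity holds because, for $A\subseteq C$, every path that starts in $A$ also starts in $C$. $\boxtimes$

### Completeness

We keep the canonical system of Definition 8. Only Lemma 3 needs a replacement.

**Lemma 4.** *Let $X$ be maximal consistent in the memoryless system. If a memoryless strategy $s$ of $T(X)$ navigates from $E$ to $G$, where $E,G\subseteq V$ are nonempty, then $E\rhd G\in X$.*

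*Proof.* If $E\subseteq G$, then Reflexivity applies. Otherwise, let $(A,B)$ be the single instruction that $s$ uses in all corridors. Then $A\rhd B\in X$, and $B\subseteq G$ by Lemma 2. Augmentation yields $(A\cup G)\rhd G\in X$.

If there were a room $e\in E\setminus(A\cup G)$, then the path under $s$ from $e$ would have states $e,e',e',\dots$ and would never visit $G$. Hence $E\subseteq A\cup G$, and Monotonicity gives $E\rhd G\in X$. $\boxtimes$

**Theorem 4.** *If $\varphi$ holds in every transition system under the memoryless semantics, then $\varphi$ is derivable in the memoryless system.*

*Proof.* If $\varphi$ is not derivable, extend $\{\neg\varphi\}$ to a set $X$ that is maximal consistent in the memoryless system. By Lemmas 1 and 4, an atomic formula holds in $T(X)$ exactly when it belongs to $X$. As in Theorem 2, this equivalence extends to all formulae. Therefore $T(X)\nvDash\varphi$. $\boxtimes$

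## Conclusion

Both completeness theorems of Deuser and Naumov follow from one system of rooms and corridors. In each logic, every underivable formula therefore fails in a system with $2|V|$ states. The two arguments agree up to the formula $(A\cup G)\rhd G$. From there, the proof for recall strategies finishes by induction and Transitivity, and the proof for memoryless strategies by a single use of Monotonicity.
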